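\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Locally Decodable Quantitative Group Testing\\ at the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Quantitative Group Testing (QGT), a test counts the defective items in a pool. Schemes based on sparse graph codes identify defective items from small groups of outcomes, but their number of tests exceeds the optimum by a logarithmic factor. We show that local recovery does not require this loss. Call a non-adaptive scheme $q$-local if the status of each item is computed from a fixed set of at most $q$ outcomes. Let each of $N$ items be defective independently with probability $K/N$, where $K\to\infty$ and $K=o(N)$. For every fixed $\varepsilon>0$, we give a scheme with at most $(2+\varepsilon)K\log(N/K)/\log K$ tests and $q=2^{O(\log^*K)}\log K\log(N/K)$ that identifies all defective items with probability tending to $1$. The constant $2$ is optimal even without locality. If $\log(N/K)/\log\log K\to\infty$, an item can also be decoded in time polylogarithmic in $N$. For the coin weighing problem, in which every subset of the items must be identifiable, we show that $(2+\varepsilon)N/\log N$ tests suffice with $q=2^{O(\log^*N)}\log\log N$. More generally, we prove that the least locality of coin weighing with $N/\beta$ tests is $(\log\beta)^{1+o(1)}$ as $\beta\to\infty$ with $\beta\le(\frac12-\varepsilon)\log N$. Applying the classical optimal designs to separate groups of items gives a locality exponential in $\beta$.
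\end{abstract}

\section{Introduction}
In the Quantitative Group Testing (QGT) problem, an unknown subset of $N$ items is defective, and it must be found from tests that each count the defective items in a chosen pool. We study non-adaptive schemes, whose pools are all fixed before any outcome is seen.

We use two models. In the \emph{randomized} model, items are defective independently with probability $K/N$. In the \emph{coin weighing} model, any subset may be defective and no error is allowed. An outcome in the randomized model has variance at most $K$, so it carries at most about $\frac12\log K$ bits. Accordingly, identifying all defective items takes at least $(2-o(1))K\log(N/K)/\log K$ tests when $K\to\infty$ and $K=o(N)$ \cite{L75,D75}. Coin weighing takes at least $(2-o(1))N/\log N$ tests \cite{ER}.

Our question is how many outcomes must be read to learn the status of \emph{one} item. This number seems to conflict with the number of tests. In a scheme near the lower bound, a typical pool contains $K^{1-o(1)}$ defective items, and their contributions mask that of the item of interest. We show that all of these contributions can be cancelled exactly with very few other outcomes.

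\subsection{Related Work and Applications}
Our starting point is the work of Karimi \emph{et al.} \cite{K1,K2}. They place the items into bins according to a sparse graph and test each bin with the parity-check matrix of a BCH code. A bin with few defective items is then resolved from its own $O(\log(N/K))$ outcomes. Optimizing the degree profile \cite{K2} lowers the leading constant, but the number of tests remains $\Theta(K\log(N/K))$.

For $K=N^\theta$ with $0<\theta<1$, several schemes use fewer tests. Dense random designs meet the lower bound under exhaustive search \cite{G,FL}. Hahn-Klimroth and M\"uller \cite{HM} come within a constant factor of it in polynomial time, using spatial coupling. Soleymani and Javidi \cite{SJ} use $O(K\log\log K)$ tests in a concatenated design with faster recovery. For coin weighing, the designs of Lindstr\"om \cite{L65} and of Cantor and Mills \cite{CM} use $(2+o(1))N/\log N$ tests, and Bshouty \cite{B} treats more general coin weights. These works recover the whole defective set and do not address recovery of one item from few outcomes. Local recovery has been studied in source coding \cite{MHMP,MCW}, where the encoder is not restricted to pool counts.

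We borrow several ideas. Simulating large integer weights by binary pools underlies \cite{L65,CM,B}. Bins with algebraic signatures come from \cite{K1,K2}, and concatenation for QGT appears in \cite{SJ}. Our way of pushing a value outward along a tree resembles the certificates used in linear programming decoding \cite{KV,ADS}. Cascades of shrinking sparse graphs appear in erasure codes \cite{LMSS} and counter braids \cite{CB}.

Locality is useful when outcomes are stored and queried later, as in traffic measurement. It also lets a receiver on the binary adder channel decode one user from a few received symbols.

\subsection{Main Contributions}
We show how to keep $M$ weighted counters, each modulo a prime of about $b\approx2\log\log M$ bits, with $(2+\varepsilon)Mb/\log M$ tests. Each counter can be read from $2^{O(\log^*M)}b$ outcomes. Here and below, $\varepsilon>0$ is fixed and the hidden constants may depend on it.

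In the randomized model with $K\to\infty$ and $K=o(N)$, this gives a scheme whose number of tests is within a factor $1+\varepsilon$ of the lower bound and in which each item is decoded from polylogarithmically many outcomes.

For coin weighing, it gives a design within a factor $1+\varepsilon$ of the lower bound in which each item is decoded from $(\log\log N)^{1+o(1)}$ outcomes. We prove that the exponent $1$ is optimal among decoders that read a fixed set of outcomes for each item. To the same accuracy, we determine the trade-off between tests and locality up to the information-theoretic limit.

\section{Problem Setup and Notations}
Logarithms are to base $2$, and $\log^*n$ is the number of times $\log$ must be applied to $n$ to reach a value of at most $1$. We write $[n]=\{1,\dots,n\}$, and $\mbf e_u$ is the unit vector at coordinate $u$.

The vector $\mbf x\in\{0,1\}^N$ marks the defective items. A design with $m$ tests is a matrix $\mbf A\in\{0,1\}^{m\times N}$, and its outcomes are
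\[
\mbf y=\mbf A\mbf x,
\]
computed over the integers. A scheme is \emph{$q$-local} if for each item $i$ there is a set $W_i\subseteq[m]$ with $|W_i|\le q$ such that the estimate of $x_i$ is a function of $(y_k)_{k\in W_i}$. The sets $W_i$ do not depend on $\mbf x$. In bounds on running time, the decoder has random access to $\mbf y$ and to a precomputed description of the design.

\section{Proposed Algorithm}\label{sec:alg}
This section describes the scheme. Its parameters are fixed in Section~\ref{sec:proofs}.

\subsection{Testing Algorithm}
Partition the items into $M$ bins, and put $b=\lceil2\log\log M\rceil$. Each bin will be assigned a prime $p\in(2^b,2^{b+1})$. Given a weight $\omega_i\in\F_p$ for each item $i$ in the bin, the \emph{counter} of the bin is
\[
\sum_{i\text{ in the bin}}\omega_ix_i\in\F_p .
\]
We construct a \emph{block} of tests that provides one counter for every bin. The full design consists of $L$ blocks that differ only in their weights. Each item therefore has a \emph{signature} in $\F_p^L$, and the decoder can obtain the sum of the signatures of the defective items in any bin.

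\emph{Spreading a weight.} Consider a bipartite graph in which every left node has the same even degree $d$. Let $\mbf T$ be its adjacency matrix, with rows indexed by left nodes and columns by right nodes. For a set $S$ of left nodes and an integer $\tau\ge1$, let $S'$ be the set of right nodes within distance $2\tau+1$ of $S$. We say that $S$ \emph{spreads to depth $\tau$} if every vector $\mbf w$ supported on $S$, with entries in $\{0,1,\dots,(d/2)^\tau\}$, can be written as
\begin{equation}\label{eq:spread}
\mbf w=(-1)^\tau\mbf f+\mbf T\mbf g ,
\end{equation}
where $\mbf f$ is binary and $\mbf g$ is an integer vector supported on $S'$.

Since $\mbf f$ is binary, it can serve as part of a column of $\mbf A$. The correction $\mbf g$ lives on the right nodes, which will be far fewer than the left nodes. An entry of $\mbf w$ is recovered from one entry of $\mbf f$ and $d$ entries of $\mbf g$, however large $\tau$ is. The next example uses an identity of this kind.

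\begin{example}\label{ex:grid}
Take one test for each cell, each row and each column of a $k\times k$ grid. Place two items at every cell, of weights $1$ and $2$. The item of weight $1$ enters the test of its row and the tests of the \emph{other} cells in that row. The item of weight $2$ does the same for both its row and its column. For every cell $u$, the quantity
\begin{equation}\label{eq:grid}
y_{\mathrm{row}(u)}+y_{\mathrm{col}(u)}-y_u
\end{equation}
is the total weight of the defective items at $u$, because every other item cancels. Thus $k^2+2k$ tests identify $2k^2$ items, each from three outcomes.
\end{example}

\emph{The cascade.} The vector $\mbf g$ is not binary, so we spread it again. Take node sets $\Omega_1,\dots,\Omega_{J+1}$ of decreasing sizes $n_1,\dots,n_{J+1}$. For each $j\in[J]$, take a depth $\tau_j$ and a graph of left degree $d$ with left nodes $\Omega_j$, right nodes $\Omega_{j+1}$ and matrix $\mbf T_j$. For $u\in\Omega_1$, put $S_1(u)=\{u\}$ and $S_{j+1}(u)=S_j(u)'$, using the $j$-th graph and depth. Call $u$ \emph{usable} if $S_j(u)$ spreads to depth $\tau_j$ for every $j\in[J]$.

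Let $\mathcal P$ be a set of primes in $(2^b,2^{b+1})$. Assign to the bins distinct pairs $(u,p)$ with $u$ usable and $p\in\mathcal P$. At level $j$, divide $\mathcal P$ into at most $c_j$ groups, each with product at most $(d/2)^{\tau_j}$. The block contains $n_j$ tests for each group at each level $j\in[J]$, and $(b+1)n_{J+1}$ further tests for each prime.

Consider an item $i$ in the bin $(u,p_0)$. We define its column together with vectors $\mbf w^j_{i,p}\in\F_p^{\Omega_j}$ supported on $S_j(u)$.
\begin{enumerate}
\item Put $\mbf w^1_{i,p_0}=\omega_i\mbf e_u$, and $\mbf w^1_{i,p}=\mbf 0$ for $p\ne p_0$.
\item For $j=1,\dots,J$ and each group at level $j$, use the Chinese remainder theorem to find the entrywise least non-negative integer vector $\mbf w$ with $\mbf w\equiv\mbf w^j_{i,p}\pmod p$ for all $p$ in the group. Decompose $\mbf w$ as in \eqref{eq:spread}. The item enters the tests of this group according to $\mbf f$. Put $\mbf w^{j+1}_{i,p}=\mbf g\bmod p$ for each $p$ in the group.
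\item For each $p$, write the entries of $\mbf w^{J+1}_{i,p}$ with $b+1$ binary digits. The item enters the final tests for $p$ according to these digits.
\end{enumerate}

Level $1$ has a single group and accounts for almost all tests. Later levels have few nodes, so they can afford many groups. Their weights are then small and their depths are low, which allows the next node set to be much smaller still. This is why $J\le\log^*M$ levels suffice.

\subsection{Recovery Algorithm}
Fix $p\in\mathcal P$, and let $\mbf s^j=\sum_ix_i\mbf w^j_{i,p}$. Let $\mbf y^j$ be the outcomes of the level-$j$ group that contains $p$. Let $\mbf y^{(k)}$ be the outcomes of the final tests for the $k$-th binary digit and the prime $p$. Summing over the defective items gives, modulo $p$,
\begin{equation}\label{eq:read}
\mbf s^j=(-1)^{\tau_j}\mbf y^j+\mbf T_j\mbf s^{j+1},\qquad
\mbf s^{J+1}=\sum_{k=0}^b2^k\mbf y^{(k)} .
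\end{equation}
The counter of the bin $(u,p)$ is the entry of $\mbf s^1$ at $u$. Each row of $\mbf T_j$ has $d$ ones, so \eqref{eq:read} expresses this entry as a fixed linear combination of at most
\begin{equation}\label{eq:cost}
1+d+\dots+d^{J-1}+(b+1)d^J\le(b+2)d^J
\end{equation}
outcomes. To decode an item, we compute the $L$ counters of its bin in this way and solve for the defective items of that bin. No other bin is decoded.

\begin{example}
Take $k=3$ in Example~\ref{ex:grid}. Let the item of weight $2$ at $(2,2)$ and the item of weight $1$ at $(2,3)$ be defective. The row tests return $(0,2,0)$, the column tests return $(0,1,0)$, and the cell tests return
\[
\begin{bmatrix}0&1&0\\2&1&1\\0&1&0\end{bmatrix}.
\]
Formula \eqref{eq:grid} gives $2+1-1=2$ at $(2,2)$, gives $2+0-1=1$ at $(2,3)$, and gives $0$ elsewhere.
\end{example}

\section{Main Results}
Theorem~\ref{thm:qgt} concerns the randomized model. Theorems~\ref{thm:coin} and~\ref{thm:conv} give the two sides of the trade-off for coin weighing.

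\begin{theorem}\label{thm:qgt}
For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds in the randomized model as $K\to\infty$ with $K=o(N)$. There is a non-adaptive $q$-local scheme with
\[
m\le(2+\varepsilon)\frac{K\log(N/K)}{\log K},\quad
q\le C^{\log^*K}\log K\,\log\frac NK
\]
that classifies all items correctly with probability at least $1-2/K$. If also $\log(N/K)/\log\log K\to\infty$, then:
\begin{enumerate}
\item[(a)] The scheme can be chosen so that any item is decoded in time $(\log N)^{O(1)}$, and all defective items are listed in time $K(\log N)^{O(1)}$.
\item[(b)] There is a scheme with the same bound on $m$ and with $q\le C^{\log^*K}\log(N/K)$ that, with probability tending to $1$, reports no false positive and misses at most $\varepsilon K$ defective items.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:coin}
For every $\varepsilon\in(0,\frac12)$ there are constants $C$ and $\beta_0$ with the following property. If $\beta_0\le\beta\le(\frac12-\varepsilon)\log N$, then some non-adaptive $q$-local scheme with
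\[
m\le N/\beta,\qquad q\le C^{\log^*\beta}\log\beta
\]
recovers every $\mbf x\in\{0,1\}^N$.
\end{theorem}

\begin{theorem}\label{thm:conv}
Let $\mbf x$ be uniform on $\{0,1\}^N$. If a non-adaptive $q$-local scheme with $m$ tests estimates each $x_i$ correctly with probability at least $2/3$, then
\[
N/m\le(28q)^{3q}.
\]
\end{theorem}

By Theorem~\ref{thm:conv}, coin weighing with $N/\beta$ tests requires $q\ge(\frac13-o(1))\log\beta/\log\log\beta$ as $\beta\to\infty$. The least locality in the range of Theorem~\ref{thm:coin} is therefore $(\log\beta)^{1+o(1)}$. For $\beta\ge(\frac12+\varepsilon)\log N$ and large $N$, no scheme exists at any locality \cite{ER}.

\section{Proof of Main Theorems}\label{sec:proofs}
\subsection{Analysis of One Block}
The first lemma shows that a set spreads in a random graph as long as its neighborhood is a polynomially small fraction of the graph. The neighborhood may contain many cycles. Allowing them is what yields the constant $2$.

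\begin{lemma}\label{lem:spread}
Let $d\ge4$ be even and $1\le R\le n$. Take $n$ left nodes and the right nodes $[d]\times[R]$. Join each left node $u$ to $(k,h_k(u))$ for all $k\in[d]$, where the $h_k(u)$ are independent and uniform on $[R]$. Fix $\tau\ge1$, $s'>0$ and a set $S$ of at most $s$ left nodes. Then $|S'|\le s'$ and $S$ spreads to depth $\tau$, except with probability at most
\begin{equation}\label{eq:fail}
\frac{2ds(dn/R)^\tau}{s'}+n2^d\Big(\frac{s'}R\Big)^{d/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Size of the neighborhood.} A left node at distance $2\ell$ from $S$ ends a sequence of distinct left nodes $u_0\in S,u_1,\dots,u_\ell$ for which there are indices $k_1,\dots,k_\ell$ with $h_{k_i}(u_i)=h_{k_i}(u_{i-1})$. There are at most $s(dn)^\ell$ choices of nodes and indices, and each satisfies these equations with probability $R^{-\ell}$. Summing over $\ell\le\tau$ and multiplying by $d$ gives $\mathbb E|S'|\le2ds(dn/R)^\tau$. By Markov's inequality, the first term of \eqref{eq:fail} bounds $\Pr(|S'|>s')$.

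\emph{Good edges.} Let $G_{u,k}$ be the graph with the edges of $u$ of index at least $k$ removed. Let $Z_{u,k}$ be the set of right nodes that, in $G_{u,k}$, lie within distance $2\tau+1$ of $S$ or within distance $3$ of $u$. The $k$-th edge of $u$ is \emph{bad} if its right end lies in $Z_{u,k}$, and \emph{good} otherwise.

Let $E_{u,k}$ be the event that this edge is bad and $|Z_{u,k}|\le s'$. Reveal first the edges of all other left nodes, and then those of $u$ in order. The set $Z_{u,k}$ is known before $h_k(u)$ is revealed, so $E_{u,k}$ has conditional probability at most $s'/R$. Hence the second term of \eqref{eq:fail} bounds the probability that, for some $u$, at least $d/2$ of the events $E_{u,k}$ occur.

Assume that this does not happen and that $|S'|\le s'$. If $u$ is within distance $2\tau-2$ of $S$, then $Z_{u,k}\subseteq S'$ for all $k$. Every such $u$ therefore has at least $d/2$ good edges.

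\emph{Good paths.} A good path of length $\ell\le\tau$ is a walk $u_0,v_1,u_1,\dots,v_\ell,u_\ell$ in which $u_0\in S$, each edge $u_{i-1}v_i$ is good, and $u_i\ne u_{i-1}$. We claim that distinct good paths have distinct endpoints.

This is clear for length $0$. Assume it for lengths below $\ell$. Let $P$ have length $\ell$ and end with $u,v,u'$. Suppose that $P'\ne P$ has length at most $\ell$ and also ends at $u'$.

If $P'$ avoids $u$, then $P'$ followed by the edge $u'v$ leads from $S$ to $v$ in at most $2\tau+1$ steps without visiting $u$. The edge $uv$ is then bad, a contradiction.

If $P'$ visits $u$, then by induction it agrees with $P$ up to $u$. So $P'$ ends with $u,v',u'$ for some $v'\ne v$. Of the edges $uv$ and $uv'$, consider the one with the larger index $k$. Its right end is within distance $3$ of $u$ in $G_{u,k}$, by way of the other edge and $u'$. That edge is bad, again a contradiction. The claim follows.

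\emph{The decomposition.} We give each good path of length $\ell$ an integer load between $0$ and $(d/2)^{\tau-\ell}$. The path consisting of $u_0$ alone has load $w_{u_0}$. If a path of length $\ell<\tau$ ends at $u$, divide its load among the good edges of $u$ into non-negative integer shares of at most $(d/2)^{\tau-\ell-1}$. This is possible because there are at least $d/2$ such edges. Every one-step extension of the path through an edge $uv$ receives the whole share of $uv$ as its load.

Let $\mbf w_\ell$ be the sum, over good paths of length $\ell$, of the load times the unit vector of the endpoint. Let $\mbf g_\ell$ be the sum, over these paths and their outgoing good edges $uv$, of the share times $\mbf e_v$. The vector $\mbf T\mbf e_v$ is $\mbf e_u$ plus the unit vectors of the other neighbors of $v$. Hence $\mbf T\mbf g_\ell=\mbf w_\ell+\mbf w_{\ell+1}$, and
\[
\mbf w=\mbf w_0=(-1)^\tau\mbf w_\tau+\mbf T\sum_{\ell<\tau}(-1)^\ell\mbf g_\ell .
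\]
Paths of length $\tau$ have loads in $\{0,1\}$ and distinct endpoints, so $\mbf w_\tau$ is binary. Each $\mbf g_\ell$ is supported on $S'$. This proves \eqref{eq:spread}.
\end{proof}

\begin{lemma}\label{lem:block}
For every $\eta\in(0,1)$ there is a $d$ such that, for all large $M$, primes in $(2^b,2^{b+1})$ can be assigned to the $M$ bins with the following property. For any placement of items into the bins and any weights, there is a block of at most
\[
(2+\eta)Mb/\log M
\]
tests in which each counter is a fixed linear combination, modulo its prime, of at most $(b+2)d^{\log^*M}$ outcomes.
\end{lemma}

\begin{proof}
\emph{Parameters.} Put $\delta=\eta/12$ and $\lambda=\log M$. Define
\[
a_1=\lceil10/\delta\rceil,\qquad a_{j+1}=\min\{2^{a_j},\lceil\lambda\rceil\},
\]
and let $J$ be the first index with $a_J=\lceil\lambda\rceil$. Then $J\le\log^*M$ and
\begin{equation}\label{eq:sum}
\sum_{j<J}1/a_j\le2/a_1\le\delta/5 .
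\end{equation}
Fix an even $d\ge8/\delta$ so large that
\begin{equation}\label{eq:d}
\log(d^2a_1^3)\le(2+\delta)\log(d/2).
\end{equation}
Let $\mathcal P$ consist of
\[
\nu=\Big\lfloor\frac{\lambda}{(2+4\delta)(b+1)}\Big\rfloor
\]
primes in $(2^b,2^{b+1})$. They exist by the prime number theorem, since $2^b\ge\lambda^2$. Put
\[
n_1=\Big\lceil\frac{(1+\delta)M}{\nu}\Big\rceil,\quad
R_j=\Big\lceil\frac{n_j}{da_j^3}\Big\rceil,\quad n_{j+1}=dR_j .
\]
Since $\prod_ja_j\le\lceil\lambda\rceil^J=M^{o(1)}$, all $n_j$ and $R_j$ are $M^{1-o(1)}$, uniformly in $j$. In particular, $n_{j+1}\le2n_j/a_j^3\le n_j\le M$ for large $M$.

Put $c_1=1$, and $c_j=a_{j-1}^2$ for $j\ge2$. At level $j$, use at most $c_j$ groups of at most $\lceil\nu/c_j\rceil$ primes, and the depth
\[
\tau_j=\Big\lceil\frac{(b+1)\lceil\nu/c_j\rceil}{\log(d/2)}\Big\rceil .
\]
The product of each group is then at most $(d/2)^{\tau_j}$, as required. Draw the $J$ graphs independently as in Lemma~\ref{lem:spread}, with parameters $n_j$ and $R_j$.

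\emph{Most nodes are usable.} Define $s_1=1$ and
\[
s_{j+1}=2d\lambda\,s_j(d^2a_j^3)^{\tau_j}.
\]
We have $\tau_j\le(b+1)\nu/(c_j\log(d/2))+b+2$. The term $b+2$ and the factor $2d\lambda$ contribute $O(\log^2\lambda)$ per level to $\log s_{J+1}$. Therefore
\[
\log s_{J+1}\le(b+1)\nu\sum_{j=1}^J\frac{\log(d^2a_j^3)}{c_j\log(d/2)}+o(\lambda).
\]
By \eqref{eq:d}, the first summand is at most $2+\delta$. For $j\ge2$, the summand is at most $(4+3a_{j-1})/a_{j-1}^2\le5/a_{j-1}$. By \eqref{eq:sum}, the whole sum is at most $2+2\delta$, so
\[
\log s_{J+1}\le\frac{1+\delta}{1+2\delta}\lambda+o(\lambda).
\]
It follows that $s_{j+1}/R_j\le M^{-\delta/2}$ for all $j\in[J]$ once $M$ is large.

Fix $u\in\Omega_1$. The set $S_j(u)$ depends only on the first $j-1$ graphs. Condition on these graphs and suppose that $|S_j(u)|\le s_j$. Apply Lemma~\ref{lem:spread} with $s=s_j$ and $s'=s_{j+1}$. Since $dn_j/R_j\le d^2a_j^3$, the failure probability is at most
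\[
1/\lambda+M2^dM^{-\delta d/4}\le1/\lambda+2^d/M .
\]
Summing over the $J$ levels shows that $u$ is usable with probability $1-o(1)$. Hence some choice of graphs has at least $n_1/(1+\delta)\ge M/\nu$ usable nodes. This provides $M$ distinct pairs $(u,p)$, chosen without reference to the items or their weights.

\emph{Number of tests.} By \eqref{eq:sum}, the number of tests is at most
\begin{align*}
\sum_{j=1}^Jc_jn_j+\nu(b+1)n_{J+1}
&\le n_1\Big(1+\sum_{j<J}\frac2{a_j}+\frac2{\lambda^2}\Big)\\
&\le(1+\delta)n_1 .
\end{align*}
The last quantity is $(1+\delta)^2(2+4\delta+o(1))Mb/\lambda$, which is at most $(2+\eta)Mb/\lambda$ for large $M$. The number of outcomes read is bounded by \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:qgt}}
Put $\eta=\varepsilon/4$ and $\gamma=\eta^2/24$. For an integer $t$ with $2\le t=O(\log K)$, divide the items into $M=\lceil(1+\eta)K/t\rceil$ bins of at most $r=\lceil N/M\rceil$ consecutive items. For large $K$ we have $M\le K$, and $\log M=(1-o(1))\log K$.

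A bin contains on average at most $t/(1+\eta)+K/N$ defective items, which is eventually at most $t/(1+\eta/2)$. The Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr(\text{a given bin has at least $t$ defective items})\le e^{-\gamma t}.
\end{equation}
In each case below, the signature length $L$ will satisfy
\begin{equation}\label{eq:L}
Lb\le(1+o(1))\,t\log(N/K).
\end{equation}
Using $L$ blocks from Lemma~\ref{lem:block}, we then obtain
\begin{align*}
m&\le(2+\eta)(1+\eta+o(1))\frac{K\log(N/K)}{\log K},\\
q&\le(1+o(1))\,d^{\log^*K}\,t\log(N/K).
\end{align*}
Since $(2+\eta)(1+\eta)<2+\varepsilon$, the bound on $m$ is as stated. It remains to choose $t$ and the signatures.

\emph{The general case.} Take $t=\lceil(2/\gamma)\ln K\rceil$. By \eqref{eq:chernoff}, all bins have at most $t$ defective items with probability at least $1-1/K$. Choose the signatures independently and uniformly from $\F_p^L$, where
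\[
L=\big\lceil\big(t\log(er/t)+2\log K\big)/b\big\rceil .
\]
Here $\log(er/t)=\log(N/K)+O(1)$, both $b$ and $\log K$ are $O(t)$, and $N/K\to\infty$. So \eqref{eq:L} holds.

The decoder searches the bin for a set of at most $t$ items with the observed signature sum. There are at most $(er/t)^t$ candidates, and each wrong candidate matches with probability $p^{-L}\le2^{-bL}$. A wrong match thus occurs in some bin with probability at most $M/K^2\le1/K$. The total error probability is at most $2/K$ on average over the signatures, and hence for some fixed choice of them.

\emph{Part (a).} Keep the same $t$, and put $k=\lceil(\log r)/b\rceil$. Label the items of a bin by distinct elements $\alpha_i\in\F_{p^k}$, using the base-$p$ digits of their positions in the bin. Take the signature
\[
(1,\alpha_i,\alpha_i^2,\dots,\alpha_i^t)\in\F_p\times\F_{p^k}^t ,
\]
so that $L=1+tk$. Then $Lb\le t\log r+(t+1)b$. Both $b$ and $\log t$ are $O(\log\log K)=o(\log(N/K))$, so \eqref{eq:L} holds.

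For large $K$ we have $p>\log^2M>t$. Suppose that the bin has at most $t$ defective items. The first counter gives their number. Newton's identities, which require division only by $1,\dots,t$, then turn the power sums into the polynomial $\prod_{i:x_i=1}(z-\alpha_i)$ of the bin. An item is defective exactly when its label is a root. If the first counter, taken in $\{0,\dots,p-1\}$, exceeds $t$, the decoder reports no defective item in the bin.

Decoding one item takes $O(q)$ operations in $\F_p$ and $O(t^2)$ operations in $\F_{p^k}$. Since $p=O(\log^2K)$, Berlekamp's algorithm \cite{Ber} finds all roots for one bin in time $(\log N)^{O(1)}$. Doing so for all $M\le K$ bins lists the defective items.

\emph{Part (b).} Use the signatures and decoder of part (a), with a constant $t\ge2$ such that $e^{-\gamma t}\le\varepsilon/2$. The probability that some bin has at least $2^b$ defective items is at most $Mt^{2^b}/(2^b)!=o(1)$. Outside this event, every first counter is the exact count. There is then no false positive, and a defective item is missed only if its bin contains at least $t$ others.

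By \eqref{eq:chernoff}, the expected number of such items is at most $\varepsilon K/2$. Their number is a sum of $M$ independent variables with bounded second moments. By Chebyshev's inequality, it is at most $\varepsilon K$ with probability tending to $1$.\qed

\subsection{Proof of Theorem~\ref{thm:coin}}
First consider $n$ items, with $n$ large. Put $b_0=\lceil2\log\log n\rceil-1$, and use $M=\lceil n/b_0\rceil$ bins of at most $b_0$ items. Then $b_0\le b\le b_0+1$. Give the items of each bin the weights $1,2,4,\dots$. Their total is less than $2^b<p$, so the binary digits of the counter are the statuses of the items. One block from Lemma~\ref{lem:block}, with $\eta=\varepsilon/2$, therefore recovers every input with
\begin{equation}\label{eq:coin}
m\le(2+\varepsilon)\frac n{\log n},\qquad q=O\big(d^{\log^*n}\log\log n\big).
\end{equation}

Now let $n_0=\min\{N,\lceil2^{3\beta}\rceil\}$. The hypothesis on $\beta$ gives $\log n_0\ge(2+\varepsilon)\beta$. Split the $N$ items into parts whose sizes lie in $[n_0,2n_0)$, and apply \eqref{eq:coin} to each part. This is allowed if $\beta_0$ is large. A part of size $n$ uses at most $n/\beta$ tests, so the total is at most $N/\beta$. Each part has $\log n\le3\beta+2$, which gives the stated locality.\qed

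\subsection{Proof of Theorem~\ref{thm:conv}}
We show that each item is detected by a linear form, modulo a small integer, that vanishes on almost all other columns. We then count such forms.

Put $\Delta=q!$, which bounds the absolute value of every minor of a binary matrix with at most $q$ rows, and put $H=3q2^q\Delta$. Fix an item $i$. The \emph{pattern} of an item is its column restricted to $W_i$. Let $\mbf a$ be the pattern of $i$. Let $V$ be the set of patterns that each belong to at least $16H^2$ items other than $i$, and let $\Lambda$ be the lattice generated by $V$.

Choose a maximal linearly independent subset $V_0\subseteq V$, of size $k$, and a non-zero $k\times k$ minor of it. Let $D\le\Delta$ be the absolute value of this minor, with $D=1$ if $k=0$. By Cramer's rule, the coefficients of any binary vector in the real span of $V_0$ are multiples of $1/D$ of absolute value at most $\Delta/D$.

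\emph{Step 1: $\mbf a\notin\Lambda$.} Suppose that $\mbf a=\sum_{\mbf v\in V}z_{\mbf v}\mbf v$ with integer coefficients. Each $D\mbf v$ is an integer combination of $V_0$, so we may assume $0\le z_{\mbf v}<D$ for $\mbf v\notin V_0$. Each remaining coefficient then has absolute value at most $(1+2^qD)\Delta/D$. Hence $\sum|z_{\mbf v}|\le H$.

Let $B_{\mbf v}$ count the defective items other than $i$ with pattern $\mbf v$. These are independent binomial variables with success probability $1/2$ and at least $16H^2$ trials. By unimodality, the total variation distance between $B_{\mbf v}$ and $B_{\mbf v}+1$ is the largest point mass of $B_{\mbf v}$, which is at most $1/(4H)$.

Changing $x_i$ from $0$ to $1$ has the same effect on the outcomes in $W_i$ as adding $z_{\mbf v}$ to each $B_{\mbf v}$. The two conditional laws of these outcomes are therefore within total variation distance $1/4$. No estimate of $x_i$ is then correct with probability above $5/8$, a contradiction.

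\emph{Step 2: a separating form.} There are a modulus $Q_i\in\{2,\dots,\Delta+1\}$ and a linear form $\chi_i$ modulo $Q_i$ that vanishes on $V$ but not on $\mbf a$.

If $\mbf a$ is outside the real span of $V_0$, take a non-zero minor of order $k+1$ of $[V_0\mid\mbf a]$. As a function of the last column, it is an integer linear form that vanishes on $V$. Its absolute value at $\mbf a$ lies in $[1,\Delta]$, so we may take $Q_i=\Delta+1$.

If $\mbf a$ is in the span, project onto the $k$ rows of the chosen minor. This map is injective on the span, so by Step~1 the image of $\mbf a$ is non-zero in the quotient of $\Z^k$ by the image of $\Lambda$. The quotient is a finite abelian group annihilated by $D$. Some homomorphism from it to $\Z/D\Z$ is thus non-zero on $\mbf a$, and we take $Q_i=D$.

\emph{Step 3: counting.} Regard $\chi_i$ as a form on $\Z^m$. It is non-zero on column $i$ and on at most $\Gamma=16H^22^q$ other columns. At least $N/\Delta$ items have the same modulus $Q$. Join two of them if the form of one is non-zero on the column of the other. This graph has average degree at most $2\Gamma$. By Tur\'an's theorem, it has an independent set $I$ with
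\[
|I|\ge\frac N{\Delta(2\Gamma+1)}.
\]
The forms $\chi_i$ with $i\in I$ distinguish all subset sums of the columns in $I$. These sums are therefore distinct modulo $Q$, and $2^{|I|}\le Q^m$. Consequently,
\begin{align*}
N/m&\le\Delta(2\Gamma+1)\log(\Delta+1)\\
&\le289\,q^4\,8^q\,q^{3q}\le(28q)^{3q}.
\end{align*}
This proves the theorem.\qed

\section{Comparison Results}
Table~\ref{tab} compares schemes that identify all defective items when $K=N^\theta$. The proposed scheme uses a factor $\Theta(\log K)$ fewer tests than the sparse graph codes of \cite{K1,K2}. If a small fraction of the defective items may be missed, Theorem~\ref{thm:qgt}(b) reads only $2^{O(\log^*K)}$ times as many outcomes as those codes need to resolve a single bin.

\begin{table}[t]
\centering
\caption{Exact recovery for $K=N^\theta$, where $m_0=2K\log(N/K)/\log K$. A dash means that no local guarantee is given.}
\label{tab}
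\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Scheme & Tests & Outcomes read\\ \hline
\cite{K1,K2} & $\Theta(m_0\log K)$ & $O(\log N)$ per bin\\ \hline
\cite{SJ} & $O(m_0\log\log K)$ & --\\ \hline
\cite{HM} & $(4+\varepsilon)\frac{1+\sqrt\theta}{1-\sqrt\theta}\,m_0$ & --\\ \hline
\cite{G,FL} (exhaustive) & $(1+\varepsilon)m_0$ & --\\ \hline
Theorem~\ref{thm:qgt} & $(1+\varepsilon)m_0$ & $(\log N)^{2+o(1)}$ per item\\ \hline
\end{tabular}
\end{table}

For coin weighing, the direct way to obtain locality is to apply the designs of \cite{L65,CM} to separate groups of items and to read all tests of one group. With $N/\beta$ tests, this reads $2^{(2+o(1))\beta}$ outcomes. Theorem~\ref{thm:coin} reads $(\log\beta)^{1+o(1)}$.

These comparisons are asymptotic. The degree $d$ in Lemma~\ref{lem:block} is $(1/\eta)^{O(1/\eta)}$, and we claim no gain at practical sizes. The converse in Theorem~\ref{thm:conv} concerns coin weighing with fixed sets $W_i$. We do not know whether the locality in Theorem~\ref{thm:qgt} is optimal.

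\end{document}
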